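\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ahat}{\widehat A}
\newcommand{\Fhat}{\widehat F}
\newcommand{\uhat}{\widehat u}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
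\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\title{Multiblock Spatial Canonical Correlation Analysis:\\
Sharp Stability, Global Optimality, and Deflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiblock association criteria choose one direction per data block by maximizing a weighted sum of bilinear forms. For spatial kernel restricted canonical correlation analysis, Miao, Qu, and Zhang bounded the squared direction error by the total matrix error $\Delta$. Carried through deflation, their bound on the error of component $k$ has order $\Delta^{2^{-k}}$. We prove a one-parameter family of stability inequalities that contains their theorem as an endpoint and requires only common leading singular directions. If every pair error is at most $\tau<1$ times half the pair's singular gap, the fitted direction in every block is within angle $\frac12\arcsin\tau$ of its target. This holds on every connected graph of blocks and for all pair weights, and no estimator has a smaller worst-case error. In the same range the maximizer is unique up to a common sign, and cyclic updates from an explicit starting point converge to it. For ordered factors, we show that deflation recovers every leading subspace at the noise-to-gap rate, with the optimal leading constant. The constant does not depend on the component, the graph, the dimensions, or the ratio of factor strength to gap.
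\end{abstract}

\section{Introduction}
Studies of tissues and landscapes often record several kinds of multivariate observations at different locations in one domain. The aim is to find a feature combination for each kind so that the combinations vary together across space. An analyst usually extracts several such programs in turn and interprets each block's direction separately. Useful guarantees should therefore hold in every block and for every extracted component.

Spatial kernel restricted canonical correlation analysis (skrCCA) links the blocks through kernel-weighted pair matrices and maximizes a MAXDIFF criterion~\citep{Kettenring1971,tenBerge1988}. With two blocks this is a singular value decomposition, and the direction error is of the order of the matrix error divided by a spectral gap~\citep{DavisKahan1970,Wedin1972}. With more blocks, each direction has its own norm constraint, and the fit no longer solves an eigenvalue problem.

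\citet{MQZ2026} gave a recovery theory for that setting. For rank-one population matrices with directions $\lambda_b$, their Theorem~6.3 states that any fit within $\eta$ of the optimal value satisfies
\begin{equation}
\sum_bD_b\sin^2\angle(\widetilde u_b,\lambda_b)\le4\Delta+2\eta,
\label{eq:old}
\end{equation}
where $D_b$ is a weighted degree and $\Delta$ is the weighted sum of pair errors. The resulting angle bound has order $\Delta^{1/2}$. Their deflation recursion (Remark~7.7) takes another square root at each stage and gives order $\Delta^{2^{-k}}$ for component $k$. They also prove a linear bound for the rank-one model at stationary points (Proposition~6.7). Its a priori form requires the total error to be smaller than the algebraic connectivity of the graph of blocks, and it does not treat later components.

Related work covers other models. \citet{WonZhangZhou2022} prove tightness of a semidefinite relaxation for MAXDIFF when all pairs carry equal signal. \citet{Ling2021} obtains blockwise errors and convergence of a power method for the Gaussian Procrustes model. \citet{McRaeBoumal2024} treat orthogonal synchronization on general graphs under noise conditions that involve algebraic connectivity. These papers fit all columns jointly and do not analyze sequential extraction. \citet{Liao2024} and \citet{Jambulapati2024} analyze deflation of a single symmetric matrix, where exact deflation returns its eigenvectors. That property has no counterpart under blockwise constraints.

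We improve~\eqref{eq:old} in three respects. First, Theorem~\ref{thm:main} replaces it by a family of inequalities in which only the part of each pair error above a threshold is charged. The rank-one assumption is removed, and~\eqref{eq:old} is the case of threshold zero. Second, when no pair exceeds the threshold, Theorem~\ref{thm:uniform} gives a multiblock $\sin2\theta$ theorem in every block. Its constant and its noise range are both best possible on every connected graph. Third, Theorem~\ref{thm:deflation} replaces the order $\Delta^{2^{-k}}$ by a linear bound with the optimal leading constant and certifies global optimality at every stage.

The first two results use the circular cone of half-angle $\pi/4$ around each population direction. \citet{Tomioka2024} used this cone to study perturbations of a single self-adjoint operator, and the absolute-value argument for self-dual cones is classical~\citep{Faris1972}. For entrywise nonnegative data, uniqueness and convergence in the maximal correlation problem are due to \citet{ZhangLiaoSun2011} and \citet{ZhangLiao2012}; see \citet{GTH2019} for a broader Perron--Frobenius theory. Our contribution at this step is a retraction that increases every pair term by an explicit amount. The deflation proof adapts an idea from the theory of harmonic maps into small balls~\citep{HKW1977,JagerKaul1979}: quadratic gradient terms are absorbed by the Laplacian of a small auxiliary function.

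Section~\ref{sec:model} fixes notation. Section~\ref{sec:first} treats the leading component, and Section~\ref{sec:deflation} treats deflation. Section~\ref{sec:sampling} connects the deterministic results to spatial sampling error, and Section~\ref{sec:discussion} states what remains open.

\section{Pair matrices and population directions}
\label{sec:model}
The recovery results depend on the data only through the pair matrices. We first describe these matrices and the population structure that defines a shared direction.

Block $b\in\{1,\ldots,B\}$, $B\ge2$, has data matrix $\mathbf X_b\in\R^{n_b\times p_b}$. Given deterministic kernel matrices $K_{bc}=K_{cb}^\top$ with total mass $\kappa_{bc}>0$, write
\[
\Ahat_{bc}=\kappa_{bc}^{-1}\mathbf X_b^\top K_{bc}\mathbf X_c=A^0_{bc}+E_{bc},
\]
where $A^0_{bc}=(A^0_{cb})^\top$ is the population matrix. For symmetric weights $w_{bc}\ge0$ with $w_{bb}=0$, the criterion is
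\[
\Fhat(u)=\sum_{b<c}w_{bc}u_b^\top\Ahat_{bc}u_c,\qquad \|u_1\|=\cdots=\|u_B\|=1,
\]
with maximum $\Fhat^\star$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The angle $\angle\in[0,\pi/2]$ is the largest principal angle between spans. Put
\[
g_b(u)=\sum_cw_{bc}\Ahat_{bc}u_c,\qquad
\Delta_b=\sum_cw_{bc}\|E_{bc}\|,\qquad \Delta=\tfrac12\sum_b\Delta_b .
\]

Let $\cA$ be the symmetric matrix with blocks $w_{bc}\Ahat_{bc}$. For feasible $u$, put $\nu_b=u_b^\top g_b(u)$, $\cN=\diag(\nu_bI_{p_b})$, and $\cQ_u(f)=f^\top(\cN-\cA)f$. Every feasible $v$ satisfies
\begin{equation}
\cQ_u(v)=2\{\Fhat(u)-\Fhat(v)\}.
\label{eq:cert}
\end{equation}
Nonnegativity of $\cQ_u$ is the global optimality certificate of \citet{HanafitenBerge2003}.

\begin{assumption}[Common leading directions]
\label{ass:lead}
There are unit vectors $\lambda_b$ such that every pair with $w_{bc}>0$ satisfies
\[
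A^0_{bc}=\theta_{bc}\lambda_b\lambda_c^\top+W_{bc},\qquad
\lambda_b^\top W_{bc}=0,\qquad W_{bc}\lambda_c=0,\qquad
\|W_{bc}\|\le\theta_{bc}-\delta_{bc},
\]
for symmetric numbers $0\le\delta_{bc}\le\theta_{bc}$. Define $D_b=\sum_cw_{bc}\delta_{bc}$.
\end{assumption}
The remainders $W_{bc}$ need not share singular vectors. The rank-one model of~\eqref{eq:old} is the case $W_{bc}=0$, $\delta_{bc}=\theta_{bc}$.

\section{Multiblock stability of the leading component}
\label{sec:first}
The proof of~\eqref{eq:old} compares a fit with the population directions, which incurs the full error of every pair. We instead move each fitted direction only as far as a small cap around its target. This move improves each pair term whose error is below a threshold. Assumption~\ref{ass:lead} is in force throughout the section.

\subsection{A retraction that improves every pair}
Let $\cC_b=\{x:\lambda_b^\top x\ge\|x\|/\sqrt2\}$ and $\cC=\prod_b\cC_b$. Each cone $\cC_b$ is self-dual. Write $x=t\lambda_b+z$ with $z\perp\lambda_b$, and define
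\[
(x^+,x^-)=
\begin{cases}
(x,0),&x\in\cC_b,\\
(0,-x),&-x\in\cC_b,\\
\Bigl(\frac{\|z\|+t}{2}\bigl(\lambda_b+\frac z{\|z\|}\bigr),\
\frac{\|z\|-t}{2}\bigl(\lambda_b-\frac z{\|z\|}\bigr)\Bigr),&\text{otherwise.}
\end{cases}
\]
Then $x=x^+-x^-$, where $x^\pm$ are orthogonal elements of $\cC_b$. The vector $x^\sharp=x^++x^-\in\cC_b$ has norm $\|x\|$, and $\lambda_b^\top x^\sharp=\max(|t|,\|z\|)$.

For $0\le\tau\le1$, put
\[
\alpha_\tau=\tfrac12\arcsin\tau,\qquad
\chi_\tau(a)=\int_0^a(\sin2s-\tau)_+\,ds .
\]
For a unit vector $x$, obtain $\cR_b(x)$ by rotating $x^\sharp$ toward $\lambda_b$ until their angle is at most $\alpha_\tau$. Radial truncations of this kind are familiar from variational maximum principles~\citep{AlikakosFusco2015}.

\begin{lemma}[Positivity and pairwise gain]
\label{lem:pair}
Let $w_{bc}>0$ and $M=A^0_{bc}+E$ with $\|E\|\le\tau\delta_{bc}/2$. For $x\in\cC_b$ and $y\in\cC_c$,
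\begin{equation}
x^\top My\ge(1-\tau)\delta_{bc}(\lambda_b^\top x)(\lambda_c^\top y).
\label{eq:positive}
\end{equation}
For arbitrary unit vectors $x,y$,
\begin{equation}
\cR_b(x)^\top M\cR_c(y)-x^\top My
\ge\frac{\delta_{bc}}2\bigl\{\chi_\tau(\angle(x,\lambda_b))+\chi_\tau(\angle(y,\lambda_c))\bigr\}.
\label{eq:gain}
\end{equation}
\end{lemma}
\begin{proof}
Drop the pair subscripts and write $t_x=\lambda_b^\top x$, $t_y=\lambda_c^\top y$. For cone vectors, $|x^\top Wy|\le(\theta-\delta)t_xt_y$ and $\|x\|\|y\|\le2t_xt_y$. These give~\eqref{eq:positive}. For arbitrary $x,y$ it follows that
\begin{equation}
x^{\sharp\top}My^\sharp-x^\top My
=2(x^{+\top}My^-+x^{-\top}My^+)
\ge(1-\tau)\delta\,(t_{x^\sharp}t_{y^\sharp}-t_xt_y)\ge0 .
\label{eq:fold}
\end{equation}

Now let $x,y$ be unit vectors. The map $t\mapsto\max\{|t|,(1-t^2)^{1/2}\}$ is $1$-Lipschitz on $[-1,1]$. Hence $|t_{x^\sharp}-t_{y^\sharp}|\le|t_x-t_y|$, or equivalently
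\[
t_{x^\sharp}t_{y^\sharp}-t_xt_y\ge\tfrac12(t_{x^\sharp}^2-t_x^2)+\tfrac12(t_{y^\sharp}^2-t_y^2).
\]
Let $a_x=\angle(x,\lambda_b)$ and $a_x'=\angle(x^\sharp,\lambda_b)=\min(a_x,\pi/2-a_x)$, and define $a_y,a_y'$ likewise. Since $(1-\tau)\sin2s\ge(\sin2s-\tau)_+$ on $[0,\pi/2]$,
\[
(1-\tau)(t_{x^\sharp}^2-t_x^2)=(1-\tau)\int_{a_x'}^{a_x}\sin2s\,ds\ge\chi_\tau(a_x)-\chi_\tau(a_x').
\]
The passage to $(x^\sharp,y^\sharp)$ therefore gains at least
$\frac\delta2\{\chi_\tau(a_x)-\chi_\tau(a_x')+\chi_\tau(a_y)-\chi_\tau(a_y')\}$.

For $s\in[\alpha_\tau,\pi/4]$, let $x(s),y(s)$ be obtained by rotating $x^\sharp,y^\sharp$ until their angles are at most $s$. If $s<a_x'$, then $\dot x(s)=-\lambda_b\sin s+\xi\cos s$ for a unit vector $\xi\perp\lambda_b$. Any unit $v$ with $\lambda_c^\top v\ge\cos s$ satisfies
\begin{equation}
\dot x(s)^\top A^0v\le-\theta\sin s\cos s+(\theta-\delta)\cos s\sin s=-\tfrac\delta2\sin2s .
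\label{eq:inward}
\end{equation}
The same holds with the two blocks exchanged. Thus, for almost every $s$,
\[
-\frac d{ds}\,x(s)^\top My(s)\ge\frac\delta2(\sin2s-\tau)\bigl(\mathbf 1\{s<a_x'\}+\mathbf 1\{s<a_y'\}\bigr).
\]
Integration shows that the rotation gains at least $\frac\delta2\{\chi_\tau(a_x')+\chi_\tau(a_y')\}$. Adding the two gains proves~\eqref{eq:gain}.
\end{proof}

\subsection{Stability of an approximate optimizer}
The retraction in a block does not depend on the pair under consideration, so the pairwise gains can be added. Define the excess error
\[
\Delta^{(\tau)}=\sum_{b<c}w_{bc}\bigl(\|E_{bc}\|-\tau\delta_{bc}/2\bigr)_+ .
\]

\begin{theorem}[Stability in terms of excess error]
\label{thm:main}
Under Assumption~\ref{ass:lead}, let $\widetilde u$ be feasible with $\Fhat^\star-\Fhat(\widetilde u)\le\eta$. For every $\tau\in[0,1]$,
\begin{equation}
\sum_bD_b\,\chi_\tau\bigl(\angle(\widetilde u_b,\lambda_b)\bigr)\le4\Delta^{(\tau)}+2\eta .
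\label{eq:main}
\end{equation}
In particular,
\begin{equation}
\sum_bD_b\sin^2\angle(\widetilde u_b,\lambda_b)\le\frac{\pi^2\tau^2}4\sum_bD_b+8\Delta^{(\tau)}+4\eta .
\label{eq:main2}
\end{equation}
\end{theorem}
\begin{proof}
Split each $E_{bc}$ into two scalar multiples of itself, with norms $\min(\|E_{bc}\|,\tau\delta_{bc}/2)$ and $(\|E_{bc}\|-\tau\delta_{bc}/2)_+$. Let $v_b=\cR_b(\widetilde u_b)$. Apply~\eqref{eq:gain} with the first part. The second parts change $\Fhat(v)-\Fhat(\widetilde u)$ by at most $2\Delta^{(\tau)}$. Therefore
\[
\eta\ge\Fhat(v)-\Fhat(\widetilde u)\ge\tfrac12\sum_bD_b\,\chi_\tau(\angle(\widetilde u_b,\lambda_b))-2\Delta^{(\tau)} .
\]
For~\eqref{eq:main2}, use $\chi_\tau(a)\ge\sin^2a-\tau a$ and $\tau a\le\frac\pi2\tau\sin a\le\frac12\sin^2a+\frac{\pi^2}8\tau^2$.
\end{proof}

Since $\chi_0(a)=\sin^2a$ and $\Delta^{(0)}=\Delta$, the case $\tau=0$ of~\eqref{eq:main} contains~\eqref{eq:old}, with the same constants. Applied to residual pair matrices, it also gives the recovery inequality in Corollary~7.5 of \citet{MQZ2026}. When $\Delta^{(\tau)}=0$, the statistical term in~\eqref{eq:main2} is quadratic in the relative error $\tau$.

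\subsection{Uniqueness and cyclic block-coordinate ascent}
When no pair has excess error, the cones also determine the relative signs and remove the optimization gap. The cyclic algorithm replaces $u_b$ by $g_b(u)/\|g_b(u)\|$ for $b=1,\ldots,B$ in turn.

\begin{theorem}[Multiblock $\sin2\theta$ theorem]
\label{thm:uniform}
Under Assumption~\ref{ass:lead}, suppose the graph of pairs with $w_{bc}>0$ is connected. Suppose that on its edges $\delta_{bc}>0$ and $\|E_{bc}\|\le\tau\delta_{bc}/2$, where $\tau<1$.

\emph{(i)} The maximizers of $\Fhat$ are exactly $\pm\uhat$ for one $\uhat\in\cC$, and
\begin{equation}
\max_b\angle(\uhat_b,\lambda_b)\le\frac12\arcsin\Bigl(2\max_b\frac{\Delta_b}{D_b}\Bigr)\le\frac12\arcsin\tau .
\label{eq:sin2}
\end{equation}

\emph{(ii)} The form $\cQ_{\uhat}$ is positive semidefinite, with kernel spanned by $\uhat$.

\emph{(iii)} Cyclic updates from any feasible point of $\pm\cC$ converge to $\pm\uhat$. Such a point is obtained by taking a leading singular vector of one edge matrix and propagating it along a spanning tree through $u_c=\Ahat_{cb}u_b/\|\Ahat_{cb}u_b\|$.
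\end{theorem}
\begin{proof}
By~\eqref{eq:fold}, some maximizer $\uhat$ lies in $\cC$. Let $u\in\cC$ be any feasible stationary point, so that $\cA u=\cN u$. By~\eqref{eq:positive}, every $\nu_b$ is positive. Let $f\ne0$ maximize $f^\top\cA f/f^\top\cN f$, with value $\varrho$. By~\eqref{eq:fold}, $f^\sharp=(f_b^\sharp)_b$ is also a maximizer, so $\cA f^\sharp=\varrho\cN f^\sharp$. Inequality~\eqref{eq:positive} gives
\[
0<u^\top\cA f^\sharp=u^\top\cN f^\sharp,
\]
and hence $\varrho=1$. Thus $\cQ_u$ is positive semidefinite.

Let $f\ne0$ lie in its kernel. Then $\nu_bf_b^\sharp=\sum_cw_{bc}\Ahat_{bc}f_c^\sharp$. By~\eqref{eq:positive} and connectedness, no block of $f$ vanishes. On each edge the left side of~\eqref{eq:fold} must be zero, so $f_b^+\ne0$ forces $f_c^-=0$, and $f_b^-\ne0$ forces $f_c^+=0$. Connectedness now gives $f\in\pm\cC$, and in particular $\lambda_1^\top f_1\ne0$. The kernel is therefore one-dimensional. By~\eqref{eq:cert}, the only maximizers are $\pm u$, so $u=\uhat$. This proves (ii) and shows that $\uhat$ is the only feasible stationary point in $\cC$.

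Choose $b$ with the largest angle $s=\angle(\uhat_b,\lambda_b)\le\pi/4$, and suppose $s>0$. The tangent vector $\dot x$ in~\eqref{eq:inward}, formed at $\uhat_b$, is orthogonal to $g_b(\uhat)$. Thus $0\le-\frac12D_b\sin2s+\Delta_b$, which proves~\eqref{eq:sin2}.

By~\eqref{eq:positive} and self-duality, $\Ahat_{bc}$ maps $\cC_c$ into $\cC_b$ on each edge. Iterates starting in $\cC$ remain there, with $\|g_b\|\ge\lambda_b^\top g_b\ge(1-\tau)D_b/\sqrt2$. An update increases $\Fhat$ by $\frac12\|g_b\|\|u_b^{\rm new}-u_b^{\rm old}\|^2$, so the step lengths tend to zero. Every accumulation point is then stationary and equals $\uhat$. The case $-\cC$ is symmetric. Finally, part (i) for two blocks places the initial singular vector in $\pm\cC_b$, and propagation preserves the cone and its sign.
\end{proof}

\subsection{Sharpness and limitations}
Neither the radius nor the noise range in Theorem~\ref{thm:uniform} can be improved, whatever the graph.

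\begin{proposition}[Exact worst-case error]
\label{prop:lower}
Fix a connected graph with positive edge weights, dimensions $p_b\ge2$, numbers $0<\delta_{bc}\le\theta_{bc}$, and $\tau\in[0,1]$. For every estimator based on the pair matrices, there is a population satisfying Assumption~\ref{ass:lead}, with errors $\|E_{bc}\|\le\tau\delta_{bc}/2$, for which some block has angle error at least $\frac12\arcsin\tau$. When $\tau=1$, a maximizer of $\Fhat$ can be orthogonal to $\lambda_b$ in every block.
\end{proposition}
\begin{proof}
Work in the first two coordinates of each block, with all other entries zero. Let
\[
\lambda^\pm=(\cos\alpha_\tau,\pm\sin\alpha_\tau)^\top,\qquad
A^\pm_{bc}=(\theta_{bc}-\delta_{bc})I_2+\delta_{bc}\lambda^\pm\lambda^{\pm\top}.
\]
The midpoint $\Ahat_{bc}=(A^+_{bc}+A^-_{bc})/2$ is at distance $\delta_{bc}\sin\alpha_\tau\cos\alpha_\tau=\tau\delta_{bc}/2$ from both populations. Since $\angle(\lambda^+,\lambda^-)=2\alpha_\tau$, the triangle inequality gives the first claim. For $\tau=1$, each $\Ahat_{bc}$ is a positive multiple of $I_2$, so every common unit vector in the plane is a maximizer.
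\end{proof}

\begin{example}[Small block-averaged errors do not suffice]
\label{ex:wall}
Let blocks $1,\ldots,4$ be scalar with $\lambda_b=1$, and let $p_5=2$. Use unit weights on five rank-one pairs, with $\theta_{13}=\theta_{24}=1$ and $\theta_{12}=\theta_{15}=\theta_{25}=s$. The only errors are $E_{12}=-4s$ and $E_{51}=s^2\xi$, where $\xi\perp\lambda_5$ is a unit vector. Optimizing over blocks $3,4,5$ leaves
\[
2-3su_1u_2+\|s(u_1+u_2)\lambda_5+s^2u_1\xi\| .
\]
For small $s>0$, the maximum has $u_1=-u_2$ and $u_5\perp\lambda_5$, although $\max_b\Delta_b/D_b\le5s$. Some control of individual pairs or of connectivity is therefore needed for a bound in every block.
\end{example}

\section{Higher-order components under deflation}
\label{sec:deflation}
Treating earlier estimation error as new noise in the residual matrices discards the stationarity of the earlier fits. We keep this information by analyzing the first $k$ components together.

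\subsection{Ordered factors and stationary frames}
We use the population model of \citet[Assumption~7.2]{MQZ2026}.

\begin{assumption}[Ordered factors]
\label{ass:ordered}
Each block has orthonormal vectors $\lambda_{b,1},\ldots,\lambda_{b,r}$, and
\[
A^0_{bc}=\omega_{bc}\sum_{j=1}^r\theta_j\lambda_{b,j}\lambda_{c,j}^\top,\qquad
\theta_1>\cdots>\theta_r>0,\qquad\omega_{bc}\ge0 .
\]
The graph with weights $a_{bc}=w_{bc}\omega_{bc}$ is connected.
\end{assumption}

A \emph{deflated fit} is a sequence $\uhat^{(1)},\ldots,\uhat^{(k)}$, $k\le r$, in which $\uhat^{(m)}$ maximizes $\Fhat$ subject to $u_b\perp\uhat_b^{(1)},\ldots,\uhat_b^{(m-1)}$ in every block. Set $\theta_j=0$ for $j>r$, and define
\[
d_b=\sum_ca_{bc},\qquad\delta_j=\theta_j-\theta_{j+1},\qquad
\delta=\min_{j\le k}\delta_j,\qquad\eps=\max_b\frac{\Delta_b}{d_b}.
\]
For a scalar-, vector-, or matrix-valued function $f$ on the blocks, write
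\[
P_{bc}=a_{bc}/d_b,\qquad\bar f_b=\sum_cP_{bc}f_c .
\]
For scalar or vector functions, put $\|f\|_d^2=\sum_bd_b\|f_b\|^2$ and $\cD(f)=\sum_{b<c}a_{bc}\|f_b-f_c\|^2$. Throughout the lemmas below we impose Assumption~\ref{ass:ordered} and
\begin{gather}
\mu:=\sqrt k\,\eps/\delta\le10^{-4},\label{eq:C1}\\
\sum_{b<c}w_{bc}\|E_{bc}\|(s_b-s_c)^2\le\tfrac14\theta_k\cD(s)\qquad\text{for all }s\in\R^B.\label{eq:C2}
\end{gather}
Condition~\eqref{eq:C2} holds on every graph if $\|E_{bc}\|\le\theta_k\omega_{bc}/4$ whenever $w_{bc}>0$. It also holds if $8\eps/\theta_k$ is at most the second smallest eigenvalue of $I-P$. Thus both conditions hold in any fixed model once $\Delta$ is small. Example~\ref{ex:wall} shows that~\eqref{eq:C2} cannot simply be dropped.

Choose orthonormal coordinates with $\lambda_{b,j}=e_j$, and pad all blocks with zeros to a common dimension $p>r$. Then $A^0_{bc}=\omega_{bc}\Theta$, where $\Theta=\diag(\theta_1,\ldots,\theta_p)$. Let $J$ consist of the first columns of $I_p$, their number being clear from context.

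A \emph{frame} assigns to each block a $p\times k$ matrix $U_b$ with orthonormal columns supported on the original $p_b$ coordinates. Its \emph{radius} is $\rho=\max_b\|U_b-J\|_\F$. It is \emph{stationary} if
\begin{equation}
\Theta\bar U_b+\cE_b=U_bR_b,\qquad\cE_b=d_b^{-1}\sum_cw_{bc}E_{bc}U_c,
\label{eq:stationary}
\end{equation}
for upper triangular matrices $R_b$. Note that $\|\cE_b\|\le\eps$. Every deflated fit is stationary, because $g_b(\uhat^{(m)})$ lies in the span of $\uhat_b^{(1)},\ldots,\uhat_b^{(m)}$.

\subsection{Uniform bounds for stationary frames}
Triangular coordinates turn~\eqref{eq:stationary} into a contracting linear equation, up to noise and a term quadratic in the variation between neighboring blocks. We begin with dimension-free bounds for these coordinates.

\begin{lemma}[Triangular coordinates]
\label{lem:lu}
Every $p\times m$ matrix $A$ with $\|A-J\|_\F\le1/50$ has a unique factorization $A=\{J+N(A)\}T(A)$, with $N(A)$ strictly lower triangular and $T(A)$ upper triangular. Any two such matrices satisfy
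\begin{equation}
\|N(A)-N(A')\|_\F^2+\|T(A)-T(A')\|_\F^2\le4\|A-A'\|_\F^2 .
\label{eq:lip}
\end{equation}
If both have orthonormal columns, then
\begin{equation}
\|A-A'\|_\F\le3\|N(A)-N(A')\|_\F .
\label{eq:invlip}
\end{equation}
\end{lemma}
\begin{proof}
Write $\rho_1=1/50$. The leading principal minors are nonzero, so Gaussian elimination gives a unique factorization that is continuous in $A$. Put $s^2=\|N\|_\F^2+\|T-I\|_\F^2$. In
\[
A-J=N+J(T-I)+N(T-I),
\]
the first two terms have disjoint supports. Hence $s-s^2/2\le\rho_1$. Continuity from $A=J$ gives $s<1$, and then $s\le2\rho_1$.

Let $H=A-A'$, and let $\sigma^2$ be the left side of~\eqref{eq:lip}. Then
\[
H=(N-N')+J(T-T')+\{(N-N')(T-I)+N'(T-T')\}.
\]
The braced term has Frobenius norm at most $3\rho_1\sigma$. Thus $\sigma\le2\|H\|_\F$, proving~\eqref{eq:lip}. Moreover, the strictly lower triangular part $H_{\rm low}$ satisfies $\|H_{\rm low}\|_\F\le\|N-N'\|_\F+6\rho_1\|H\|_\F$.

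For orthonormal columns, $(A+A')^\top H+H^\top(A+A')=0$. Therefore $\|J^\top H+H^\top J\|_\F\le2\rho_1\|H\|_\F$. This controls the diagonal and upper entries of $H$ and yields $\|H\|_\F\le2\|H_{\rm low}\|_\F+2\rho_1\|H\|_\F$. Combining the bounds gives $(1-14\rho_1)\|H\|_\F\le2\|N-N'\|_\F$, which implies~\eqref{eq:invlip}.
\end{proof}

Now let $U$ be a stationary frame of radius $\rho\le10^{-3}$. We often suppress the block index. Split the first $j$ columns of $U$ into the top $j\times j$ part $X_j$ and the remaining rows $Y_j$. Define
\[
Z_j=Y_jX_j^{-1},\qquad Z_j'=\bar Y_j\bar X_j^{-1}.
\]
The norm $\|Z_j\|$ is the tangent of the angle between the first $j$ columns and $\operatorname{span}(e_1,\ldots,e_j)$. If a vector $f$ is orthogonal to those columns, then
\begin{equation}
f_{\le j}=-Z_j^\top f_{>j}.
\label{eq:orth}
\end{equation}
Column $j$ of $N(U)$ is the last column of $Z_j$, preceded by $j$ zeros. The same relation holds between $N(\bar U)$ and $Z_j'$.

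Restrict~\eqref{eq:stationary} to its first $j$ columns, and let $\cE',\cE''$ be the top and bottom parts of the error. Eliminating $R$ gives $Z_j(\Theta_{\le j}\bar X_j+\cE')=\Theta_{>j}\bar Y_j+\cE''$. Since $\|Z_j\|\le\rho/(1-\rho)$ and $\|\bar X_j^{-1}\|\le1/(1-\rho)$, we obtain
\begin{equation}
Z_j\Theta_{\le j}=\Theta_{>j}Z_j'+H_j,\qquad
H_j=(\cE''-Z_j\cE')\bar X_j^{-1},\qquad\|H_j\|\le\frac\eps{(1-\rho)^2}.
\label{eq:riccati}
\end{equation}
This is a graph version of the Riccati equation for invariant subspaces~\citep{Stewart1973}. Its new feature is that $Z_j'$ is not the average of $Z_j$. The next lemma controls the variation responsible for the difference.

\begin{lemma}[Local variation]
\label{lem:variation}
Let $U$ be stationary with radius $\rho\le10^{-3}$. Fix $m\le k$, retain only the first $m$ columns, and put
\[
\psi_b=\|N(U_b)\|_\F^2,\qquad\gamma_b=\sum_cP_{bc}\|U_c-U_b\|_\F^2 .
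\]
Then $\psi\le4\rho^2$, and in every block
\begin{equation}
\gamma\le50(\bar\psi-\psi)+400\mu^2\delta/\theta_m .
\label{eq:variation}
\end{equation}
\end{lemma}
\begin{proof}
Write $N_b=N(U_b)$ and $T_b=T(U_b)$. The bound on $\psi$ follows from~\eqref{eq:lip}. Averaging the factorizations gives
\[
\bar U_b=(J+\bar N_b)\bar T_b+\sum_cP_{bc}(N_c-\bar N_b)(T_c-\bar T_b).
\]
By~\eqref{eq:lip}, the last sum has Frobenius norm at most $2\gamma_b\le8\rho^2$. Both $\bar U_b$ and $(J+\bar N_b)\bar T_b$ therefore lie in the domain of Lemma~\ref{lem:lu}. It follows that $N(\bar U)=\bar N+V$ with $\|V\|_\F\le4\gamma$.

Let $n_j$ and $v_j$ be the $j$th columns of $N$ and $V$. On coordinates beyond $j$, put $S_j=I-\Theta/\theta_j$, so that $(\delta/\theta_j)I\preceq S_j\preceq I$. The last column of~\eqref{eq:riccati} gives
\[
\bar n_j-n_j=S_j\bar n_j-h_j,\qquad\|h_j\|\le\|v_j\|+2\eps/\theta_j .
\]
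Let $\Gamma_j(b)=\sum_cP_{bc}\|n_j(c)-n_j(b)\|^2$. Then $\Gamma_j\ge\|\bar n_j-n_j\|^2$, and
\[
2n_j^\top S_j(\bar n_j-n_j)\ge-\tfrac32n_j^\top S_jn_j-\tfrac23\Gamma_j .
\]
Consequently,
\begin{align*}
\overline{\|n_j\|^2}-\|n_j\|^2
&=\Gamma_j+2n_j^\top(\bar n_j-n_j)\\
&\ge\tfrac13\Gamma_j+\frac\delta{2\theta_j}\|n_j\|^2-\frac{4\eps}{\theta_j}\|n_j\|-2\|n_j\|\|v_j\|\\
&\ge\tfrac13\Gamma_j-\frac{8\eps^2}{\delta\theta_j}-2\|n_j\|\|v_j\| .
\end{align*}
Sum over $j\le m$. Inequality~\eqref{eq:invlip} gives $\sum_j\Gamma_j\ge\gamma/9$, and Cauchy--Schwarz gives $2\sum_j\|n_j\|\|v_j\|\le16\rho\gamma$. Hence
\[
\bar\psi-\psi\ge(1/27-16\rho)\gamma-8\mu^2\delta/\theta_m .
\]
The coefficient of $\gamma$ exceeds $1/50$.
\end{proof}

The right side of~\eqref{eq:variation} is a graph Laplacian of a small function, plus a small constant. It can therefore be absorbed in a maximum principle.

\begin{lemma}[Uniform subspace bound]
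\label{lem:uniform}
A stationary frame of radius at most $10^{-3}$ has radius at most $4\mu$. For $m\le k$ and $m\le l<p$, let $Z_{m,l}$ consist of the rows of $Z_m$ belonging to coordinates beyond $l$. Then, in every block,
\begin{equation}
\|Z_{m,l}\|\le(1+9\mu)\frac\eps{\theta_m-\theta_{l+1}} .
\label{eq:tail}
\end{equation}
\end{lemma}
\begin{proof}
Define $Z'_{m,l}$ and $Y_{m,l}$ by the same row restriction, and put
\[
\zeta=\|Z_{m,l}\|^2,\qquad\zeta_*=\max_b\zeta_b,\qquad
q=\frac{\theta_{l+1}}{\theta_m},\qquad
\beta=\frac{\eps}{(1-\rho)^2(\theta_m-\theta_{l+1})}.
\]
Since $Y_{m,l}=Z_{m,l}X_m$, Cauchy--Schwarz gives, for every $\xi\in\R^m$,
\[
\|\bar Y_{m,l}\xi\|^2\le\bar\zeta\;\overline{\|X_m\xi\|^2}
\le\bar\zeta\,(\|\bar X_m\xi\|^2+\gamma\|\xi\|^2)
\le\bar\zeta\,(1+2\gamma)\|\bar X_m\xi\|^2 .
\]
Thus $\|Z'_{m,l}\|^2\le\bar\zeta+2\zeta_*\gamma$. Equation~\eqref{eq:riccati} implies $\zeta^{1/2}\le q\|Z'_{m,l}\|+(1-q)\beta$. By convexity,
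\[
\zeta\le q\bar\zeta+2q\zeta_*\gamma+(1-q)\beta^2 .
\]
Insert~\eqref{eq:variation} and use $\delta/\theta_m\le1-q$. The function $\phi=\zeta+100\zeta_*\psi$ then satisfies
\[
\phi-q\bar\phi\le(1-q)(100\zeta_*\psi+800\mu^2\zeta_*+\beta^2).
\]
At a maximum of $\phi$, the left side is at least $(1-q)\zeta_*$. Therefore
\begin{equation}
\zeta_*^{1/2}\le\frac1{(1-\rho)^2(1-400\rho^2-800\mu^2)^{1/2}}\cdot\frac\eps{\theta_m-\theta_{l+1}} .
\label{eq:prefactor}
\end{equation}
The first factor is below $1.01$. Taking $l=m$ shows that each column of $N(U_b)$ has norm at most $1.01\eps/\delta$. Hence~\eqref{eq:invlip} gives $\rho\le3.03\mu\le4\mu$. With this radius and~\eqref{eq:C1}, the first factor in~\eqref{eq:prefactor} is at most $1+9\mu$.
\end{proof}

\subsection{A certificate at every stage}
The preceding bounds concern stationary frames near the population. To identify such a frame with the deflated fit, we verify global optimality one column at a time.

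\begin{lemma}[Coercivity]
\label{lem:coercive}
Let $U$ be stationary with radius at most $10^{-3}$, and let $u$ be its $m$th column. Suppose $f_b=s_bu_b+y_b$, where $s_b\in\R$ and $y_b$ is orthogonal to the first $m$ columns of $U_b$. Then
\begin{equation}
\cQ_u(f)\ge\tfrac1{10}\theta_m\cD(s)+\tfrac25\delta\|y\|_d^2 .
\label{eq:coercive}
\end{equation}
\end{lemma}
\begin{proof}
\emph{Spectral estimates.} Let $\Theta_+$ and $\Theta_-$ be the positive and negative parts of $\Theta-\theta_mI$. If $x$ is orthogonal to the first $m-1$ columns of some $U_b$, then~\eqref{eq:orth}, \eqref{eq:tail}, and $(1+9\mu)^2\le2$ give
\begin{equation}
x^\top\Theta_+x=\sum_{j<m}\delta_j\|x_{\le j}\|^2\le\sum_{j<m}\frac{2\eps^2}{\delta_j}\|x\|^2\le2\mu^2\delta\|x\|^2 .
\label{eq:plus}
\end{equation}
Since $\|(u_b)_{>l}\|\le\|Z_{m,l}\|$, comparison with an integral gives
\[
u_b^\top\Theta_-u_b=\sum_{l=m}^{p-1}\delta_l\|(u_b)_{>l}\|^2
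\le2\eps^2\Bigl(\frac1{\delta_m}+\int_{\delta_m}^\infty\frac{dt}{t^2}\Bigr)\le4\mu^2\delta .
\]
Apply Cauchy--Schwarz separately to $\Theta_+$ and $\Theta_-$, using $\Theta_-\preceq\theta_mI$ and $\delta\le\theta_m$. For all $b,c$ this yields
\begin{align}
u_b^\top\Theta u_c&\ge\theta_m\bigl(1-\tfrac12\|u_b-u_c\|^2\bigr)-6\mu^2\delta,\label{eq:uu}\\
|y_b^\top\Theta u_c|&\le\bigl\{\theta_m\|u_b-u_c\|+3\mu(\theta_m\delta)^{1/2}\bigr\}\|y_b\| .\label{eq:yu}
\end{align}

\emph{A Hardy inequality.} With $\psi,\gamma$ as in Lemma~\ref{lem:variation}, put $G=\sum_bd_b\gamma_b\|y_b\|^2$ and $\varphi=1-10^4\psi\in[1/2,1]$. Dividing~\eqref{eq:variation} by $\varphi$ gives
\[
\gamma\le\frac{\varphi-\bar\varphi}{200\varphi}+\frac{800\mu^2\delta}{\theta_m}.
\]
Direct expansion verifies the standard ground-state identity (see \citealp{KPP2018})
\[
\cD(y)-\sum_bd_b\frac{\varphi_b-\bar\varphi_b}{\varphi_b}\|y_b\|^2
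=\sum_{b<c}a_{bc}\varphi_b\varphi_c\Bigl\|\frac{y_b}{\varphi_b}-\frac{y_c}{\varphi_c}\Bigr\|^2\ge0 .
\]
Hence
\begin{equation}
\theta_mG\le\tfrac1{200}\theta_m\cD(y)+800\mu^2\delta\|y\|_d^2 .
\label{eq:hardy}
\end{equation}

\emph{Expansion of the form.} Stationarity gives $y_b^\top g_b(u)=0$. Therefore
\begin{equation}
\cQ_u(f)=\sum_{b<c}w_{bc}(u_b^\top\Ahat_{bc}u_c)(s_b-s_c)^2
-2\sum_{b\ne c}w_{bc}(s_c-s_b)\,y_b^\top\Ahat_{bc}u_c+\cQ_u(y).
\label{eq:expand}
\end{equation}
By~\eqref{eq:uu}, $u_b^\top\Theta u_c\ge0.9\theta_m$. Together with~\eqref{eq:C2}, this shows that the first term is at least $\frac12\theta_m\cD(s)$.

In the second term, use~\eqref{eq:yu} for the population part, and use~\eqref{eq:C2} and $\Delta_b\le\eps d_b$ for the error part. By Cauchy--Schwarz, its absolute value is at most
\[
2\{\theta_m\cD(s)\}^{1/2}\Bigl[\bigl(4\theta_mG+36\mu^2\delta\|y\|_d^2\bigr)^{1/2}+\bigl(\tfrac12\eps\|y\|_d^2\bigr)^{1/2}\Bigr].
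\]
Two applications of $2ab\le a^2/5+5b^2$ bound this by
\[
\tfrac25\theta_m\cD(s)+20\theta_mG+(180\mu^2\delta+3\eps)\|y\|_d^2 .
\]

For the third term, \eqref{eq:uu} gives $\nu_b/d_b\ge\theta_m-\frac12\theta_m\gamma_b-6\mu^2\delta-\eps$. The errors contribute at most $\eps\|y\|_d^2$ to $|y^\top\cA y|$. Writing $y^l$ for the $l$th coordinate function, we obtain
\[
\cQ_u(y)\ge\sum_l\bigl\{\theta_l\cD(y^l)+(\theta_m-\theta_l)\|y^l\|_d^2\bigr\}
-\tfrac12\theta_mG-(6\mu^2\delta+2\eps)\|y\|_d^2 .
\]
For $l>m$, the braced term is at least $\frac14\theta_m\cD(y^l)+\frac12\delta\|y^l\|_d^2$, because $\cD(y^l)\le2\|y^l\|_d^2$. For $l\le m$, it is at least $\theta_m\cD(y^l)-(\theta_l-\theta_m)\|y^l\|_d^2$. Now use~\eqref{eq:plus} and the bound $\|(y_b)_{\le m}\|^2\le2\mu^2\|y_b\|^2$, which follows from~\eqref{eq:orth} and~\eqref{eq:tail}. The result is
\[
\cQ_u(y)\ge\tfrac14\theta_m\cD(y)-\tfrac12\theta_mG+\{(\tfrac12-9\mu^2)\delta-2\eps\}\|y\|_d^2 .
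\]

Substitution in~\eqref{eq:expand} gives
\[
\cQ_u(f)\ge\tfrac1{10}\theta_m\cD(s)+\tfrac14\theta_m\cD(y)-21\theta_mG+\{(\tfrac12-189\mu^2)\delta-5\eps\}\|y\|_d^2 .
\]
Apply~\eqref{eq:hardy}, $\eps\le\mu\delta$, and $\mu\le10^{-4}$ to obtain~\eqref{eq:coercive}.
\end{proof}

\subsection{Recovery at the noise-to-gap rate}
It remains to show that a stationary frame of small radius exists. Uniqueness allows us to follow it from the population to the observed matrices.

\begin{theorem}[Sharp recovery under sequential deflation]
\label{thm:deflation}
Under Assumption~\ref{ass:ordered} and conditions~\eqref{eq:C1}--\eqref{eq:C2}, the deflated fit is unique up to one sign per component. The signs can be chosen so that $\lambda_{b,m}^\top\uhat_b^{(m)}>0$ for all $b$ and $m\le k$. For every block $b$ and every $m\le k$, with $\delta_0=\infty$,
\begin{align}
\tan\angle\bigl([\uhat_b^{(1)},\ldots,\uhat_b^{(m)}],[\lambda_{b,1},\ldots,\lambda_{b,m}]\bigr)
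&\le(1+9\mu)\frac\eps{\delta_m},\label{eq:subspace}\\
\sin\angle(\uhat_b^{(m)},\lambda_{b,m})
&\le(1+9\mu)\,\eps\,\bigl(\delta_{m-1}^{-2}+\delta_m^{-2}\bigr)^{1/2}.\label{eq:direction}
\end{align}
On the linear subspace defined by the stage-$m$ orthogonality constraints, $\cQ_{\uhat^{(m)}}$ is positive semidefinite with one-dimensional kernel. Every $v$ feasible at that stage satisfies
\begin{equation}
\sum_bd_b\sin^2\angle(v_b,\uhat_b^{(m)})\le\frac5\delta\{\Fhat(\uhat^{(m)})-\Fhat(v)\}.
\label{eq:growth}
\end{equation}
\end{theorem}
\begin{proof}
Suppose a stationary frame of radius at most $10^{-3}$ exists. The right side of~\eqref{eq:coercive} vanishes only when $y=0$ and $s$ is constant. By~\eqref{eq:cert} and induction on $m$, this frame is the unique deflated fit up to column signs. The same two formulas give~\eqref{eq:growth}. The small radius gives the sign statement, and~\eqref{eq:tail} gives~\eqref{eq:subspace}. The coordinates of $\uhat_b^{(m)}$ before $m$ have norm at most $\|Z_{m-1}\|$ by~\eqref{eq:orth}. Those after $m$ have norm at most $\|Z_m\|$. This proves~\eqref{eq:direction}.

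For existence, replace every $E_{bc}$ by $tE_{bc}$ with $0\le t\le1$. Conditions~\eqref{eq:C1}--\eqref{eq:C2} remain valid. Let $\mathcal T$ be the set of $t$ admitting a stationary frame of radius at most $10^{-3}$. It contains $0$, with $U_b=J$. It is closed, since frames form a compact set and $R_b=U_b^\top(\Theta\bar U_b+\cE_b)$ is continuous.

Let $t_n\to t\in\mathcal T$, and choose deflated fits $U^n$ at $t_n$. Along a subsequence they converge to a frame $U^\infty$. Take any $v$ feasible at stage $m$ for $U^\infty$. Projecting each $v_b$ off the first $m-1$ columns of $U^n_b$ and normalizing gives, for large $n$, feasible points converging to $v$. Hence $U^\infty$ is a deflated fit at $t$.

By uniqueness and Lemma~\ref{lem:uniform}, after changing column signs, $U^\infty$ has radius at most $4\times10^{-4}$. The same sign changes give $U^n$ radius below $10^{-3}$ for large $n$ in the subsequence. No sequence outside $\mathcal T$ can therefore converge to $t$. Thus $\mathcal T$ is open and closed in $[0,1]$, and $1\in\mathcal T$.
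\end{proof}

\begin{remark}[Computation]
The semidefinite relaxation of stage $m$ maximizes $\tr(\cA V)$ over $V\succeq0$ supported on the constraint subspace, with diagonal blocks of unit trace. The certificate shows that its unique solution is $\uhat^{(m)}\uhat^{(m)\top}$. Each stage is thus solved by a convex program.
\end{remark}

\begin{proposition}[Optimality of the deflation bounds]
\label{prop:lower2}
Fix any graph, weights, and strengths as in Assumption~\ref{ass:ordered}. Let $m\le r$, $\min_bp_b>m$, and $2\eps\le\delta_m$. Over populations and errors with $\|E_{bc}\|\le\eps\omega_{bc}$, every estimator of the leading $m$-dimensional subspaces has worst-case angle error at least $\frac12\arcsin(2\eps/\delta_m)$. The same holds for direction $m$ and, if $m<r$, for direction $m+1$.
\end{proposition}
\begin{proof}
Rotate the $(e_m,e_{m+1})$ plane in every block by $\pm\alpha$, where $\sin2\alpha=2\eps/\delta_m$ and $\alpha\le\pi/4$. The midpoint of the two resulting population matrices is at distance $\omega_{bc}\delta_m\sin\alpha\cos\alpha=\eps\omega_{bc}$ from each. The two targets are at angle $2\alpha$, and the triangle inequality applies.
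\end{proof}

These errors satisfy~\eqref{eq:C2} whenever~\eqref{eq:C1} holds, and $\sin\alpha\ge\eps/\delta_m$. Thus~\eqref{eq:subspace} is optimal up to the factor $1+9\mu$, and~\eqref{eq:direction} up to $\sqrt2(1+9\mu)$. At $2\eps=\delta_m$, the same data are compatible with orthogonal $m$th directions. For fixed $k$, condition~\eqref{eq:C1} therefore has the correct order.

\section{Sampling error and an observable diagnostic}
\label{sec:sampling}
Applying the recovery theorems requires operator-norm bounds when the blocks are associated. The covering argument used for the null model in \citet[Theorem~3.6]{MQZ2026} extends to this case at the cost of a factor of two.

\begin{proposition}[Nonnull matrix error]
\label{prop:gauss}
Conditional on the locations, let the blocks be jointly Gaussian with mean zero, and let $A^0_{bc}=\mathbb E\Ahat_{bc}$. Suppose $\operatorname{Cov}(\mathbf X_bx)\preceq\Sigma_b$ for every unit $x$. For $t>0$, put
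\[
M_{bc}=\kappa_{bc}^{-1}\Sigma_b^{1/2}K_{bc}\Sigma_c^{1/2},\qquad
h_{bc}=t+2\log B+(p_b+p_c)\log9 .
\]
With probability at least $1-e^{-t}$, all pairs satisfy
\[
\|E_{bc}\|\le4\sqrt{2h_{bc}}\,\|M_{bc}\|_\F+4h_{bc}\|M_{bc}\| .
\]
\end{proposition}
\begin{proof}
For unit $x,y$, the covariance of $(\mathbf X_bx,\mathbf X_cy)$ is at most $2\diag(\Sigma_b,\Sigma_c)$. This vector therefore has the law of $\sqrt2\diag(\Sigma_b,\Sigma_c)^{1/2}Sg$, where $\|S\|\le1$ and $g$ is standard Gaussian. Thus $x^\top\Ahat_{bc}y$ has the law of $g^\top Wg$, with
\[
W=S^\top\begin{pmatrix}0&M_{bc}\\M_{bc}^\top&0\end{pmatrix}S,\qquad
\|W\|_\F\le\sqrt2\|M_{bc}\|_\F,\qquad\|W\|\le\|M_{bc}\| .
\]
For symmetric $W$, the probability that $|g^\top Wg-\tr W|$ exceeds $2\|W\|_\F\sqrt h+2\|W\|h$ is at most $2e^{-h}$ (\citealp{LaurentMassart2000}; \citealp[Lemma~3.5]{MQZ2026}). The operator norm is at most twice the maximum over two $1/4$-nets, which contain at most $9^{p_b+p_c}$ pairs~\citep{Vershynin2018}. Take a union bound over the nets and the pairs of blocks.
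\end{proof}

Let $n_{\rm eff}=\min_{w_{bc}>0}\|M_{bc}\|_\F^{-2}$. For a fixed ordered-factor population, Theorem~\ref{thm:deflation} now gives error $O_P(n_{\rm eff}^{-1/2})$ for every direction as $n_{\rm eff}\to\infty$. With the same matrix-error bound, the earlier recursion gives $O_P(n_{\rm eff}^{-1/2^{k+1}})$ for component $k$.

For the leading component, the hypotheses on the gaps can be checked from the sample.

\begin{corollary}[Sample-gap criterion for several blocks]
Under Assumption~\ref{ass:lead}, suppose the graph of pairs with $w_{bc}>0$ is connected. On each edge, let $\|E_{bc}\|\le\eps_{bc}$, and let $\widehat\delta_{bc}$ be the gap between the two largest singular values of $\Ahat_{bc}$, padded by zero if necessary. If $\widehat\delta_{bc}>4\eps_{bc}$ on every edge, then Theorem~\ref{thm:uniform} applies with
\[
\tau=\max_{w_{bc}>0}\frac{2\eps_{bc}}{\widehat\delta_{bc}-2\eps_{bc}}<1 .
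\]
\end{corollary}
\begin{proof}
Take $\delta_{bc}=\theta_{bc}-\|W_{bc}\|$, the population singular gap. Weyl's inequality gives $\delta_{bc}\ge\widehat\delta_{bc}-2\eps_{bc}$.
\end{proof}

\section{Discussion}
\label{sec:discussion}
When each pair is measured accurately relative to its own gap, blockwise normalization causes no loss of worst-case accuracy. The leading component attains the exact minimax radius in every block, however weak the connections among blocks. Under ordered factors, later components attain the noise-to-gap rate with the optimal leading constant for subspaces. Pairs with larger errors enter the general stability inequality only through their excess.

Some questions remain. The constant $10^{-4}$ in~\eqref{eq:C1} has not been optimized, and we do not know whether the factor $\sqrt k$ in that hypothesis is needed. Theorem~\ref{thm:deflation} assumes that earlier stages are solved exactly, and convergence of cyclic updates is proved only for the leading component. Finally, the lower bounds concern worst-case matrix errors. They do not exclude gains from cancellation among many independent errors, of the kind exploited by \citet{WonZhangZhou2022} and \citet{Ling2021} on complete graphs.

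\begin{thebibliography}{99}
\small
\bibitem[Alikakos and Fusco(2015)]{AlikakosFusco2015}
N.~D. Alikakos and G.~Fusco. A maximum principle for systems with variational structure and an application to standing waves. \emph{J. Eur. Math. Soc.} 17, 2015.

\bibitem[Davis and Kahan(1970)]{DavisKahan1970}
C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7:1--46, 1970.

\bibitem[Faris(1972)]{Faris1972}
W.~G. Faris. Invariant cones and uniqueness of the ground state for fermion systems. \emph{J. Math. Phys.} 13:1285--1290, 1972.

\bibitem[Gautier et~al.(2019)]{GTH2019}
A.~Gautier, F.~Tudisco, and M.~Hein. The Perron--Frobenius theorem for multihomogeneous mappings. \emph{SIAM J. Matrix Anal. Appl.} 40, 2019. arXiv:1801.05034.

\bibitem[Hanafi and ten Berge(2003)]{HanafitenBerge2003}
M.~Hanafi and J.~M.~F. ten Berge. Global optimality of the successive Maxbet algorithm. \emph{Psychometrika} 68:97--103, 2003.

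\bibitem[Hildebrandt et~al.(1977)]{HKW1977}
S.~Hildebrandt, H.~Kaul, and K.-O. Widman. An existence theorem for harmonic mappings of Riemannian manifolds. \emph{Acta Math.} 138:1--16, 1977.

\bibitem[J\"ager and Kaul(1979)]{JagerKaul1979}
W.~J\"ager and H.~Kaul. Uniqueness and stability of harmonic maps and their Jacobi fields. \emph{Manuscripta Math.} 28:269--291, 1979.

\bibitem[Jambulapati et~al.(2024)]{Jambulapati2024}
A.~Jambulapati, S.~Kumar, J.~Li, S.~Pandey, A.~Pensia, and K.~Tian. Black-box $k$-to-$1$-PCA reductions: theory and applications. arXiv:2403.03905, 2024.

\bibitem[Keller et~al.(2018)]{KPP2018}
M.~Keller, Y.~Pinchover, and F.~Pogorzelski. Optimal Hardy inequalities for Schr\"odinger operators on graphs. \emph{Comm. Math. Phys.} 358, 2018.

\bibitem[Kettenring(1971)]{Kettenring1971}
J.~R. Kettenring. Canonical analysis of several sets of variables. \emph{Biometrika} 58:433--451, 1971.

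\bibitem[Laurent and Massart(2000)]{LaurentMassart2000}
B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28:1302--1338, 2000.

\bibitem[Liao et~al.(2024)]{Liao2024}
F.~Liao, J.~L. Kim, C.~Barnum, and A.~Kyrillidis. On the error-propagation of inexact Hotelling's deflation for principal component analysis. \emph{ICML}, 2024. arXiv:2310.04283.

\bibitem[Ling(2021)]{Ling2021}
S.~Ling. Near-optimal bounds for generalized orthogonal Procrustes problem via generalized power method. arXiv:2112.13725, 2021.

\bibitem[McRae and Boumal(2024)]{McRaeBoumal2024}
A.~D. McRae and N.~Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. \emph{SIAM J. Optim.} 34, 2024. arXiv:2307.02941.

\bibitem[Miao et~al.(2026)]{MQZ2026}
Z.~Miao, Y.~Qu, and N.~R. Zhang. Spatial kernel restricted canonical correlation analysis: population targets, identifiability, and stability. arXiv:2610.17830, 2026.

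\bibitem[Stewart(1973)]{Stewart1973}
G.~W. Stewart. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. \emph{SIAM Rev.} 15:727--764, 1973.

\bibitem[ten Berge(1988)]{tenBerge1988}
J.~M.~F. ten Berge. Generalized approaches to the Maxbet problem and the Maxdiff problem, with applications to canonical correlations. \emph{Psychometrika} 53:487--494, 1988.

\bibitem[Tomioka(2024)]{Tomioka2024}
S.~Tomioka. An inverse theorem for the Perron--Frobenius theorem. arXiv:2405.11136, 2024.

\bibitem[Vershynin(2018)]{Vershynin2018}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wedin(1972)]{Wedin1972}
P.-\AA. Wedin. Perturbation bounds in connection with singular value decomposition. \emph{BIT} 12:99--111, 1972.

\bibitem[Won et~al.(2022)]{WonZhangZhou2022}
J.-H. Won, T.~Zhang, and H.~Zhou. Orthogonal trace-sum maximization: tightness of the semidefinite relaxation and guarantee of locally optimal solutions. \emph{SIAM J. Optim.} 32, 2022. arXiv:2110.05701.

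\bibitem[Zhang and Liao(2012)]{ZhangLiao2012}
L.-H. Zhang and L.-Z. Liao. An alternating variable method for the maximal correlation problem. \emph{J. Global Optim.} 54, 2012.

\bibitem[Zhang et~al.(2011)]{ZhangLiaoSun2011}
L.-H. Zhang, L.-Z. Liao, and L.-M. Sun. Towards the global solution of the maximal correlation problem. \emph{J. Global Optim.} 49, 2011.
\end{thebibliography}

\end{document}
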